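\documentclass[authoryear,preprint,3p]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumitem}

\newcommand*{\nats}{\mathbb{N}}
\newcommand*{\E}{\mathbf{E}}
\newcommand*{\Prob}{\mathbf{P}}
\newcommand*{\TV}{\mathrm{TV}}
\newcommand*{\guess}{\mathrm{guess}}
\newcommand*{\eqind}{\stackrel{\mathcal{D}}=}
\newcommand*{\indicator}[1]{\mathbf{1}\left\{#1\right\}}

\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\begin{document}

\begin{frontmatter}

\title{Orbit Ranks and Independence under Permutation Groups:\\ An All-or-Nothing Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study tests of independence that bet on the orbit ranks of two data streams, when the groups permute the observations and each stream is i.i.d.\ with a given continuous distribution.
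There are only two possibilities. Either some conformity measure makes joint uniformity of the ranks equivalent to independence, or there are alternatives, rejected with probability one by another test martingale, against which all such tests have power arbitrarily little above their level.
For nested exchangeability, the second case occurs exactly when the order of the groups grows at most exponentially.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider two data streams $X=(X_1,X_2,\dots)$ and $Y=(Y_1,Y_2,\dots)$, observed one pair at a time, and groups $G_n$ that act on the first $n$ observations of a stream. The null hypothesis of interest is that the streams are invariant and independent of each other:
\begin{equation}\label{eq:null}
\mathcal{H}_0:\quad X\perp Y,\quad gX^n\eqind X^n,\quad gY^n\eqind Y^n\quad\text{for all }g\in G_n\text{ and }n\in\nats .
\end{equation}
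\citet{lardy} test \eqref{eq:null} by reducing each stream separately, through a conformity measure, to its orbit ranks $R=(R_n)_{n\in\nats}$ and $S=(S_n)_{n\in\nats}$. Under $\mathcal{H}_0$ the ranks are \emph{jointly uniform}: the pairs $(R_n,S_n)$ are i.i.d.\ uniform on $[0,1]^2$. Hence, if each $f_i$ is a density on $[0,1]^2$ chosen on the basis of earlier ranks, then
\begin{equation}\label{eq:conf}
M_n=\prod_{i\le n}f_i(R_i,S_i)
\end{equation}
is a test martingale. By this we mean a nonnegative, possibly randomized process that starts at one and is a martingale, in some filtration, under every element of $\mathcal{H}_0$. We reserve the name \emph{conformal martingale} for processes of the form \eqref{eq:conf}.

When $G_n$ consists of all permutations and the usual ranks are used, this is the test of \citet{henzi}, and for i.i.d.\ data joint uniformity is equivalent to independence. \citet[Section~5.1]{lardy} leave open the question of when this equivalence holds in their more general setting. One obstruction is evident. Ranks are independent of every invariant function of a stream, so they cannot see dependence between such functions. It is natural to hope that, when there are no nontrivial invariant functions, a well-chosen conformity measure restores the equivalence.

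This hope is false. Arrange the observations in pairs, pairs of pairs, and so on, and let $G_n$ contain the permutations that respect this nesting. An i.i.d.\ uniform stream then has no nontrivial invariant functions. Yet we show that, whatever the conformity measure, the entire infinite sequence of ranks carries at most two bits of information about $X_1$.

Our results concern groups that permute the observations and streams that are each i.i.d.\ with a continuous distribution. The dependence between the streams is arbitrary. Theorem~\ref{thm:main} shows that, for given marginals, every such action falls in one of two extreme cases. In the first, some conformity measure has ranks that determine the whole stream, and the equivalence holds. In the second, the equivalence fails for every conformity measure. Moreover, for each $\varepsilon>0$ there is then a single alternative under which another test martingale tends to infinity, while $\E[\ln M_n]\le\varepsilon$ for all $n$, all conformity measures and all densities $f_i$.

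Theorem~\ref{thm:nested} locates the boundary for nested exchangeability. If blocks of level $k$ consist of $r_k\ge2$ blocks of level $k-1$, the second case occurs exactly when
\begin{equation}\label{eq:kappa}
\kappa:=\sum_{k\ge1}\frac{\ln r_k}{r_1\cdots r_{k-1}}<\infty ,
\end{equation}
and the competing martingale can then grow exponentially. Theorem~\ref{thm:rate} shows that the same condition decides whether conformal martingales can attain the mutual information rate against all i.i.d.\ pairs with continuous marginals.

Blind spots of conformal tests of exchangeability were studied by \citet{szabA,szabB}. There the conformity function is fixed first and the alternative is adapted to it. In our lower bound the alternative is fixed first, and the statistician may know it. The series in \eqref{eq:kappa} is not new: it is the threshold for standardness of the split-words filtration \citep{ceillier}. Section~\ref{sec:discussion} describes that connection.

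Section~\ref{sec:setting} sets up the problem, Section~\ref{sec:law} states the general dichotomy, and Section~\ref{sec:nested} treats nested exchangeability. The proofs are collected in \ref{app:proofs}.

\section{Permutation actions and orbit ranks}\label{sec:setting}

Observations take values in $[0,1)$. Let $\Gamma$ be an infinite group of permutations of $\nats$, each of which moves finitely many points. Let $G_n$ be the subgroup that fixes every $i>n$, acting on $[0,1)^n$ by permuting coordinates. This action is sequential in the sense of \citet[Definition~1]{lardy}. Write
\[
O_n=\{g(n):g\in G_n\},\qquad m_n=|O_n| .
\]
Then $|G_n|=m_1\cdots m_n$, and $m_n\ge2$ infinitely often. We denote the $G_n$-orbit of $X^n$ by $Z_n$.

\begin{definition}[Orbit ranks]
A conformity measure is a sequence $A=(A_n)_{n\in\nats}$ of measurable real functions. It gives scores $A_{n,i}=A_n(X_i,Z_n)$ and orbit ranks
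\[
R_n=\frac{|\{i\in O_n:A_{n,i}<A_{n,n}\}|+\theta_n|\{i\in O_n:A_{n,i}=A_{n,n}\}|}{m_n},
\]
where $\theta_1,\theta_2,\dots$ are i.i.d.\ uniform on $[0,1]$ and independent of the data.
\end{definition}

This is Definition~4 of \citet{lardy} for the present groups. The ranks $S_n$ of $Y$ are defined in the same way, with a possibly different conformity measure and independent smoothing variables. We use the following result, which builds on \citet{vovk}.

\begin{fact}[{\citealp[Theorem~1]{lardy}}]\label{fact}
If $X^n$ is $G_n$-invariant for every $n$, then $R_1,R_2,\dots$ are i.i.d.\ uniform on $[0,1]$, and $R^n\perp Z_n$ for every $n$.
\end{fact}

Note that $R_n$ is a function of $(Z_n,A_{n,n},\theta_n)$ and that $Z_n$ is a function of $(Z_{n-1},X_n)$. For an i.i.d.\ stream, it follows that
\begin{equation}\label{eq:indep}
R^n\perp(Z_n,X_{>n},\theta_{>n}),\qquad\text{and } R_{>n}\text{ is a function of }(Z_n,X_{>n},\theta_{>n}).
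\end{equation}

A \emph{coupling} is a distribution of $(X,Y)$ under which each stream is i.i.d.\ uniform. Any other given continuous marginals reduce to this case through the probability integral transform. Unless we say otherwise, $X$ is i.i.d.\ uniform.

Let $I$ denote mutual information in nats. When both streams are invariant, Fact~\ref{fact} shows that $I(R^n;S^n)$ is the Kullback--Leibler divergence of the distribution of $(R^n,S^n)$ from the uniform one. Thus, for fixed conformity measures,
\begin{equation}\label{eq:opt}
\max_{f_1,\dots,f_n}\E[\ln M_n]=I(R^n;S^n),
\end{equation}
and the likelihood ratio process of the ranks attains the maximum for all $n$.

\section{An all-or-nothing law}\label{sec:law}

We call a conformity measure \emph{reconstructing} if $X$ is almost surely a measurable function of the infinite sequence $R$. For instance, if $\Gamma$ contains all finite permutations, the usual sequential ranks determine the order of the observations, and hence their values by the law of large numbers. If both streams use a reconstructing conformity measure, independence of the ranks clearly implies independence of the streams. Nothing weaker will do.

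\begin{proposition}\label{prop:exact}
If the conformity measure for $X$ is not reconstructing, there is a coupling under which $X$ and $Y$ are dependent and $R\perp Y$.
\end{proposition}

To measure how far the ranks are from reconstructing the data, let $[x]_b$ denote the first $b$ binary digits of $x$, applied coordinatewise to vectors. For a finite-valued $V$ and an arbitrary $W$, the best probability of guessing $V$ from $W$ is
$\guess(V\mid W)=\E[\max_v\Prob(V=v\mid W)]$. Define
\[
\delta(\Gamma)=\inf_{n,b\in\nats}\ \sup_{A}\ \guess([X^n]_b\mid R).
\]
The conformity measure in this definition may change with $n$ and $b$. Nevertheless, any positive chance of success can be amplified to certainty by a single conformity measure.

\begin{proposition}[Zero--one law]\label{prop:zeroone}
If $\delta(\Gamma)>0$, there is a reconstructing conformity measure. In particular, $\delta(\Gamma)\in\{0,1\}$.
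\end{proposition}

\subsection{Hiding dependence from the ranks}\label{sec:hide}

When $\delta(\Gamma)=0$, some features of $X$ are hard to guess for all conformity measures at once. We let $Y$ depend on $X$ only through hashes of such features. The device is the inner-product extractor and the leftover hash lemma from cryptography \citep{chor,ill,bennett}.

Let $q\ge2$ be a power of two, and identify base-$q$ digits with the elements of the field $\mathbb{F}_q$. Write $y_{(0)},y_{(1)},\dots$ for the digits of $y\in[0,1)$. For $a\in\mathbb{F}_q^{d+1}$, put
\[
E_a=\{y\in[0,1): y_{(0)}=a_0+a_1y_{(1)}+\dots+a_dy_{(d)}\}.
\]
Choose a set $\mathcal{N}\subseteq\nats$ of active times. For each $n\in\mathcal{N}$, choose parameters $q_n,d_n$ and a \emph{key} $K_n\in\mathbb{F}_{q_n}^{d_n+1}$. The component $K_{n,0}$ is the first base-$q_n$ digit of $X_n$. The other components may be any measurable functions of $X^{n-1}$ and the remaining digits of $X_n$. Given $X$, draw the $Y_n$ independently, uniformly from $E_{K_n}$ if $n\in\mathcal{N}$ and uniformly from $[0,1)$ otherwise.

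\begin{proposition}\label{prop:hide}
This construction defines a coupling $P$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every function $W$ of $(X,\theta)$ and every $N\in\nats$,
\[
I(W;Y^N)\le\sum_{n\in\mathcal{N},\,n\le N}q_n\,\guess(K_n\mid W,Y^{n-1}).
\]
\item If integers $1\le u_n\le m_n$ satisfy $\sum_{n\in\mathcal{N}}u_n/q_n<\infty$, there is a test martingale $M'$ for $\mathcal{H}_0$ such that, $P$-almost surely,
$\inf_N\big(M'_N/\prod_{n\in\mathcal{N},\,n\le N}u_n\big)>0$.
\end{enumerate}
\end{proposition}

\subsection{The dichotomy}

The three propositions combine to give the main result.

\begin{theorem}\label{thm:main}
For every group $\Gamma$ as in Section~\ref{sec:setting}, exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item There is a reconstructing conformity measure. If it is used for both streams, then under every coupling $P$ the streams are independent if and only if the ranks are jointly uniform. Furthermore, if any test martingale for $\mathcal{H}_0$ tends to infinity $P$-almost surely, then so does a conformal martingale.
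\item For every choice of conformity measures, some coupling has dependent streams and jointly uniform ranks. Furthermore, for every $\varepsilon>0$ there are a coupling $P$ and a test martingale $M'$ for $\mathcal{H}_0$ such that $M'_n\to\infty$ $P$-almost surely, while
\begin{equation}\label{eq:blind}
\sup_A I(R;Y)\le\varepsilon .
\end{equation}
Under this $P$, every conformal martingale, with any conformity measures, satisfies
\begin{equation}\label{eq:power}
\E_P[\ln M_\tau]\le\varepsilon
\qquad\text{and}\qquad
P\Big(\sup_nM_n\ge1/\alpha\Big)\le\alpha+\sqrt{\varepsilon/2}
\end{equation}
for all finite stopping times $\tau$ of the rank filtration and all $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:blind} involves the whole stream $Y$. Thus reducing just one of the streams to its ranks already removes almost all evidence. In case (b), the martingale that is log-optimal in the rank filtration can be nearly powerless against an alternative that another test rejects with probability one at every level.

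\section{Nested exchangeability}\label{sec:nested}

Hierarchical symmetries arise when units are grouped into clusters, clusters into larger clusters, and so on; see \citet{dobriban} for their use in predictive inference. Fix integers $r_1,r_2,\ldots\ge2$, and put $\ell_0=1$ and $\ell_k=r_1\cdots r_k$. A \emph{$k$-block} is a set of the form $\{(j-1)\ell_k+1,\dots,j\ell_k\}$. Its \emph{sub-blocks} are the $r_k$ blocks of level $k-1$ that it contains.

\begin{definition}[Nested group]
The nested group consists of the permutations of $\nats$ that move finitely many points and map $k$-blocks onto $k$-blocks for every $k$.
\end{definition}

This group can move any finite set off itself. By the Hewitt--Savage argument, invariant functions of an i.i.d.\ stream are therefore almost surely constant.

The order of $G_n$ is the product, over all blocks, of the factorial of the number of sub-blocks that are complete at time $n$. Since $r^{r/2}\le r!\le r^r$, the series $\kappa$ of \eqref{eq:kappa} satisfies
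\begin{equation}\label{eq:order}
\ln|G_n|\le\kappa n,
\qquad
\frac12\sum_{j\le k}\frac{\ln r_j}{\ell_{j-1}}\le\frac{\ln|G_{\ell_k}|}{\ell_k}\le\sum_{j\le k}\frac{\ln r_j}{\ell_{j-1}} .
\end{equation}
Hence $\kappa<\infty$ if and only if $|G_n|$ grows at most exponentially. In all cases, $|G_n|\ge(r_1!)^{\lfloor n/r_1\rfloor}$.

\begin{proposition}\label{prop:info}
For the nested group, every conformity measure satisfies $I(X^{\ell_k};R)\le\kappa\ell_k$ for all $k\ge0$.
\end{proposition}

\begin{theorem}\label{thm:nested}
Let $\Gamma$ be the nested group.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\infty$, case (b) of Theorem~\ref{thm:main} holds. The coupling in \eqref{eq:blind} can be chosen so that the pairs $(X_n,Y_n)$ are independent over time and $\inf_nM'_n/|G_n|>0$ almost surely.
\item If $\kappa=\infty$, case (a) holds. One explicit conformity measure serves all continuous distributions: every i.i.d.\ stream with such a distribution is almost surely a function of its ranks, where the function depends on the distribution.
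\end{enumerate}
\end{theorem}

\begin{example}
For the binary hierarchy $r_k=2$, we have $\kappa=2\ln2$, which gives the bound of two bits on $I(X_1;R)$. The boundary lies at very fast branching: $r_k=\lceil\exp(\ell_{k-1}/k^2)\rceil$ falls in case (b), and $r_k=\lceil\exp(\ell_{k-1}/k)\rceil$ falls in case (a).
\end{example}

The pairs in Theorem~\ref{thm:nested}(i) are not identically distributed. For i.i.d.\ pairs, the threshold shows in the rate of growth.

\begin{theorem}\label{thm:rate}
Let $\Gamma$ be the nested group.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\infty$, then for every $\varepsilon>0$ there is a coupling with i.i.d.\ pairs, whose density on $[0,1)^2$ is at most $2$, under which every conformal martingale has $\E[\ln M_n]\le\varepsilon n$ for all $n$. Under the same coupling, a test martingale $M''$ for $\mathcal{H}_0$ has $n^{-1}\ln M''_n\to(\ln2)/(2r_1)$ almost surely.
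\item If $\kappa=\infty$, use the conformity measure of Theorem~\ref{thm:nested}(ii) for both streams. For all i.i.d.\ pairs with continuous marginals, the log-optimal conformal martingale satisfies $n^{-1}\E[\ln M_n]\to I(X_1;Y_1)$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to standard filtrations}

Read backward in time, orbit ranks behave like innovations for the decreasing filtration $\sigma(Z_n,X_{>n})$. That such a filtration can have a trivial tail and yet admit no generating innovations is Vershik's phenomenon of nonstandardness \citep[see][]{vershik}. For the nested group, $(Z_{\ell_k})_k$ is an unordered version of the split-words process of \citet{smorodinsky}. \citet[Theorem~1]{ceillier} shows that the split-words filtration is standard if and only if the series \eqref{eq:kappa} diverges, and credits the ``only if'' part to Laurent; see also \citet{heicklen}. That theory suggests both the threshold and the failure of reconstruction below it, although our proofs do not use its results.

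Two further things are needed for testing. First, general innovations may depend on all later observations, whereas a conformity measure sees only $X_n$ and the present orbit. Proposition~\ref{prop:zeroone} and Theorem~\ref{thm:nested}(ii) work under this restriction. Second, failure of reconstruction does not by itself bound the power of a test. The bound \eqref{eq:power} requires uncertainty that is uniform over conformity measures, which Propositions~\ref{prop:zeroone} and~\ref{prop:info} provide.

\subsection{Limitations and a remedy}

We do not treat marginals with atoms or actions other than permutations. The conformity measure of Proposition~\ref{prop:zeroone} is obtained by a random construction and comes with no rate. The positive statements use densities $f_i$ that are tailored to the alternative, and we make no claim about histogram estimators.

For the nested group, \eqref{eq:blind} cannot hold with dependent i.i.d.\ pairs. With the observations themselves as scores, $(R_{\ell_k},S_{\ell_k})-(X_{\ell_k},Y_{\ell_k})\to0$ almost surely by the Glivenko--Cantelli theorem. The distribution of the ranks is then singular with respect to the uniform one.

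Finally, the martingale $M'$ is itself built from orbit ranks of $Y$, with scores that are allowed to depend on $X$. This is valid under \eqref{eq:null}. The loss in our examples comes from reducing the two streams separately.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:exact}}

It suffices to find a function $h$ with $|h|\le1$ such that $h(X)$ is not almost surely zero and $\E[h(X)\mid R]=0$. Indeed, give $(X,Y)$ the density $1+h(X)\,\mathrm{sign}(Y_1-1/2)$ with respect to the independent coupling. Both marginals are preserved and the streams are dependent. The corresponding density of $(R,Y)$ is $1+\E[h(X)\mid R]\,\mathrm{sign}(Y_1-1/2)=1$.

Suppose first that, for some $n$, the set $T=\{i\in O_n:A_{n,i}=A_{n,n}\}$ has at least two elements with positive probability. Take
\[
h(X)=X_n-\frac1{|T|}\sum_{i\in T}X_i ,
\]
which is almost surely nonzero when $|T|\ge2$. Given $Z_n$, the observation $X_n$ is uniform on $\{X_i:i\in O_n\}$, so $\E[h(X)\mid Z_n,A_{n,n}]=0$. The ranks $R_{\ge n}$ are functions of $(Z_n,A_{n,n})$ and of variables independent of $X^n$. Hence $\E[h(X)\mid R_{\ge n}]=0$. Since $h(X)$ is a function of $(Z_{n-1},X_n)$, \eqref{eq:indep} shows that $R^{n-1}$ is independent of $(h(X),R_{\ge n})$. Therefore $\E[h(X)\mid R]=0$.

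Otherwise, almost surely $R_n=(J_n-1+\theta_n)/m_n$ for all $n$, where the integers $J_n=\lceil m_nR_n\rceil$ are functions of $X$. Since $X$ is not almost surely a function of $J=(J_n)_{n\in\nats}$, there is a set $C$ for which $h(X)=\indicator{X\in C}-\Prob(X\in C\mid J)$ is not almost surely zero. It satisfies $\E[h(X)\mid J,\theta]=0$, and so $\E[h(X)\mid R]=0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:zeroone}}

We run two copies of the orbit process backward in time with the same ranks and make them merge. This is the coupling-from-the-past approach to generating innovations \citep[see][Section~2.1]{janvresse}. As in Doeblin's coupling argument, a failed attempt is followed by a period of mixing and a new attempt. Write $\delta=\delta(\Gamma)>0$, and let $Z_n^b$ be the $G_n$-orbit of $[X^n]_b$, which we call the rounded orbit at resolution $b$.

\paragraph{Tables}
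Let $z$ be a $G_n$-orbit, rounded or not, with representative $w$. For $i\in O_n$, apply to $w$ an element of $G_n$ that moves position $i$ to position $n$, and delete the last entry. The $G_{n-1}$-orbit of the result does not depend on the element chosen. We call it the \emph{child} of $z$ that belongs to the entry $w_i$. Up to order, the list of $m_n$ children does not depend on $w$. A \emph{table} of resolution $b$ at time $n$ specifies, for each rounded orbit $\bar z$, an enumeration $\psi_n(\bar z,1),\dots,\psi_n(\bar z,m_n)$ of its children, with multiplicity.

A table defines a conformity function $A_n$ as follows. Let $z$ have distinct entries and rounding $\bar z$. Give the entries in the positions $O_n$ the distinct scores $1,\dots,m_n$, so that the child of the entry with score $j$ rounds to $\psi_n(\bar z,j)$. Among entries whose children have the same rounding, let the score increase with the value. All remaining values of $A_n$ are set to zero. With $J_n=A_{n,n}=\lceil m_nR_n\rceil$, we have almost surely
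\begin{equation}\label{eq:table}
Z_{n-1}^b=\psi_n(Z_n^b,J_n).
\end{equation}
Suppose that tables are used at all times up to $n$. Then $J^n$ is uniform and independent of $Z_n$ by Fact~\ref{fact}, and $(Z_n,J^n)$ determines $X^n$. If $b$ is at least as large as all resolutions used, and $[X_1]_b,\dots,[X_n]_b$ are distinct, then the scores at each time $t\le n$ can be computed from $Z^b_t$. On that event $(Z^b_t,J_t)$ determines $[X_t]_b$ and $Z^b_{t-1}$, so that
\begin{equation}\label{eq:decode}
(Z_n^b,J^n)\text{ determines }[X^n]_b .
\end{equation}

\paragraph{Step 1: mixing}
Write $\mathcal{L}$ for a distribution and $\TV$ for total variation distance. We claim that, for all $n$ and $b$,
\begin{equation}\label{eq:mix}
\E\Big[\TV\big(\mathcal{L}(Z_n^b\mid Z_N^b),\mathcal{L}(Z_n^b)\big)\Big]\to0\qquad\text{as }N\to\infty .
\end{equation}
Suppose that $\Gamma$ had a finite orbit $O\subseteq\{1,\dots,t\}$. Then $\max_{i\in O}X_i$ would be a function of $Z_N$ for all $N\ge t$, hence independent of $R$. This gives $\guess([X^t]_b\mid R)\le|O|2^{-b}$ for all $A$ and $b$, which contradicts $\delta>0$. So the size $|G_Ni|$ of the orbit of each $i$ tends to infinity.

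Now $\Prob([X^n]_b=w\mid Z_N^b)$ is the average over $g\in G_N$ of $\indicator{[X_{g(i)}]_b=w_i\text{ for all }i\le n}$. The terms for $g$ and $g'$ are independent unless the images of $\{1,\dots,n\}$ under $g$ and $g'$ intersect. The variance of the average is thus at most $\sum_{i\le n}n/|G_Ni|\to0$, and \eqref{eq:mix} follows.

\paragraph{Step 2: one attempt}
Put $\beta=\delta^2/4$. We claim that for all $n$ and $b$ there are $n'>n$, $b'\ge b$ and tables of resolution $b'$ at the times $n<t\le n'$ with the following property. Start \eqref{eq:table} from two independent copies of $Z_{n'}^{b'}$, and drive both with the same independent uniform labels $J_t$. Then the two states at time $n$ agree at resolution $b$ with probability at least $\beta$.

By the definition of $\delta$ and martingale convergence, there are $A$ and $n'>n$ with $\guess(Z_n^b\mid R^{n'})>\delta/2$. By \eqref{eq:indep}, this value is unchanged if only $R_{n+1},\dots,R_{n'}$ are used.

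We first remove ties. For $n<t\le n'$, take independent uniform permutations $\pi_t$ of $\{1,\dots,m_t\}$. Break ties among the scores $A_{t,i}$, $i\in O_t$, according to $\pi_t$ applied to the ordinary rank of $X_i$ in $\{X_j:j\in O_t\}$. Let $J_t$ be the resulting position of the entry $X_t$. Given $X$, the $J_t$ are independent, and each is uniform on the positions occupied by its class of tied scores. With fresh uniform variables $\theta'_t$, the variables $(J_t-\theta'_t)/m_t$ therefore have the same joint distribution with $X$ as the $R_t$. Hence some function $\phi$ satisfies
\begin{equation}\label{eq:phi}
\Prob\big(\phi(J_{n+1},\dots,J_{n'})=Z_n^b\big)>\delta/2 .
\end{equation}
Fix values of the $\pi_t$ for which \eqref{eq:phi} remains true.

The ordering at time $t$ is now described by a permutation $\sigma_t(Z_t)$ that converts ordinary ranks into positions. Conditional expectations of a $G_t$-invariant function given $[X^t]_{b'}$ are functions of $Z_t^{b'}$, and they converge to that function as $b'\to\infty$. So $\sigma_t(Z_t)$ equals a permutation-valued function of $Z_t^{b'}$ with probability tending to one. The rounded entries are also distinct with probability tending to one. Use this function to order the children of each rounded orbit with distinct entries, and order the other lists arbitrarily. For large $b'$, these tables reproduce all the $J_t$ with probability so close to one that \eqref{eq:phi} still holds.

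Given the labels, the two states in the claim are independent, each with the conditional distribution of $Z_n^{b'}$. By Jensen's inequality, their probability of agreeing at resolution $b$ is
\[
\E\Big[\sum_{\bar z}\Prob(Z_n^b=\bar z\mid J_{n+1},\dots,J_{n'})^2\Big]\ge\guess(Z_n^b\mid J_{n+1},\dots,J_{n'})^2\ge\beta .
\]

\paragraph{Step 3: repeated attempts}
Put $n_0=b_0=1$; the table at time $1$ is trivial. Given $n_{i-1}$ and $b_{i-1}$, construct stage $i$ as follows.
\begin{enumerate}
\item Apply Step~2 to $(n_{i-1},b_{i-1})$. This gives $n_i'$, $b_i'$ and tables at the times $n_{i-1}<t\le n_i'$.
\item Choose $n_i>n_i'$ so that the expectation in \eqref{eq:mix}, with $(n,b,N)=(n_i',b_i',n_i)$, is at most $2^{-i}$. At the times $n_i'<t\le n_i$, use random tables of resolution $b_i'$. Each list is put in uniformly random order, independently over times and rounded orbits.
\item Choose $b_i>b_i'$ so that $[X_1]_{b_i},\dots,[X_{n_i}]_{b_i}$ are distinct with probability at least $1-2^{-i}$.
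\end{enumerate}
Let $\omega$ denote all the random tables. Each value of $\omega$ defines a conformity measure.

Fix $L$. Independently of $\omega$ and of each other, draw two copies of $Z_{n_L}$ and one uniform vector of labels $J^{n_L}$. They determine two data vectors. Given $(\omega,J^{n_L})$, these vectors are independent, and each has the conditional distribution of $X^{n_L}$ given its labels. Let $e_i$ be the probability that their orbits at time $n_i$ differ at resolution $b_i$. We claim that
\begin{equation}\label{eq:rec}
e_{i-1}\le(1-\beta)e_i+2^{1-i},\qquad1\le i\le L .
\end{equation}

During stage $i$, the pair of orbits at resolution $b_i'$ evolves by \eqref{eq:table}, so it stays equal once it is equal. Let $\mathcal{D}$ be the event that this pair differs at time $n_i$; then $\Prob(\mathcal{D})\le e_i$. The pair at time $n_i$ is independent of the tables and labels of stage $i$. At a time with a random table, two different states move to independent, uniformly chosen children. We can therefore construct an auxiliary pair that makes independent uniform moves all the way from $n_i$ down to $n_i'$, and that coincides with the actual pair until the latter meets. From $n_i'$ down to $n_{i-1}$, drive both pairs by the same tables and labels. If the actual pair disagrees at time $n_{i-1}$, then it has never met, and the auxiliary pair disagrees too.

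By \eqref{eq:table} and Fact~\ref{fact}, uniform moves from $n_i$ to $n_i'$ produce the conditional distribution that appears in \eqref{eq:mix}. Given the states at time $n_i$, the distribution of the auxiliary pair at time $n_i'$ is thus at total variation distance $\Delta$ from that of two independent copies of $Z_{n_i'}^{b_i'}$, where $\E[\Delta]\le2\cdot2^{-i}$. Step~2 gives $e_{i-1}\le\E[\mathbf{1}_{\mathcal{D}}(1-\beta+\Delta)]$, which proves \eqref{eq:rec}.

Iterating \eqref{eq:rec} gives $e_i\le(1-\beta)^{L-i}+2^{1-i}$. The best guess succeeds at least as often as a conditionally independent copy. Letting $L\to\infty$, we obtain $\guess(Z_{n_i}^{b_i}\mid R,\omega)\ge1-2^{1-i}$. By \eqref{eq:decode},
\[
\guess([X^{n_i}]_{b_i}\mid R,\omega)\ge1-3\cdot2^{-i}.
\]
These errors are summable, so for almost every $\omega$ the error probabilities given $\omega$ tend to zero. Fix such an $\omega$. Since $n_i,b_i\to\infty$, every digit of every observation is almost surely a function of $R$. \hfill$\square$

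\subsection{Proof of Proposition~\ref{prop:hide}}

For $n\in\mathcal{N}$, the digit $K_{n,0}$ is uniform and independent of $X^{n-1}$, $Y^{n-1}$ and the rest of $K_n$ jointly. As $a_0$ varies, the sets $E_a$ partition $[0,1)$ into sets of equal length. Hence $Y_n$ is uniform and independent of $Y^{n-1}$, so $P$ is a coupling. For the same reason,
\begin{equation}\label{eq:hit}
P(Y_j\in E_{K_n})=1/q_n\qquad\text{for }j<n .
\end{equation}

(i) Each $E_a$ has length $1/q$, and $E_a\cap E_{a'}$ has length at most $1/q^2$ if $a\ne a'$. For a distribution $\pi$ on keys, the density $f=\sum_a\pi(a)\,q\,\mathbf{1}_{E_a}$ therefore satisfies
\[
\int f\ln f\le\int f^2-1\le q\sum_a\pi(a)^2\le q\max_a\pi(a).
\]
For $n\in\mathcal{N}$, the density of $Y_n$ given $(W,Y^{n-1})$ is of this form, with $\pi$ the conditional distribution of $K_n$. Since $Y_n$ is uniform given $Y^{n-1}$, we get $I(W;Y_n\mid Y^{n-1})\le q_n\guess(K_n\mid W,Y^{n-1})$. For $n\notin\mathcal{N}$ this information is zero. Summing over $n\le N$ proves (i).

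(ii) Let $S'_n$ be the orbit ranks of $Y$ for the scores $\indicator{Y_i\in E_{K_n}}$, with constant scores at inactive times. Under $\mathcal{H}_0$ and conditionally on $X$, the stream $Y$ is invariant and these scores come from a fixed conformity measure. By Fact~\ref{fact}, the $S'_n$ are i.i.d.\ uniform. Hence
\[
M'_N=\prod_{n\in\mathcal{N},\,n\le N}\Big(2^{-n}+(1-2^{-n})\,u_n\indicator{S'_n>1-1/u_n}\Big)
\]
is a test martingale for $\mathcal{H}_0$.

Under $P$ we have $Y_n\in E_{K_n}$, so almost surely $S'_n>1-(V_n+1)/m_n$, where $V_n$ is the number of $j\in O_n\setminus\{n\}$ with $Y_j\in E_{K_n}$. The indicator in the $n$-th factor can then vanish only if $V_n\ge\lfloor m_n/u_n\rfloor\ge m_n/(2u_n)$. By \eqref{eq:hit} and Markov's inequality, this has probability at most $2u_n/q_n$. By the Borel--Cantelli lemma, only finitely many indicators vanish. All factors are positive and $\prod_n(1-2^{-n})>0$, which proves (ii). \hfill$\square$

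\subsection{Proof of Theorem~\ref{thm:main}}

The two cases clearly exclude each other.

Suppose that $\delta(\Gamma)>0$. By Proposition~\ref{prop:zeroone}, there are a conformity measure and a map $\Phi$ with $X=\Phi(R)$ and $Y=\Phi(S)$ almost surely under every coupling. Together with Fact~\ref{fact}, this gives the equivalence in (a). If a test martingale tends to infinity under $P$, then $P$ is singular with respect to the independent coupling, under which that martingale is almost surely bounded. Through $\Phi$, the two distributions of $(R,S)$ are singular as well. Their likelihood ratio process is a conformal martingale, and by singularity it tends to infinity $P$-almost surely.

Suppose now that $\delta(\Gamma)=0$. No conformity measure is reconstructing, so Proposition~\ref{prop:exact} gives the first claim of (b). For the second, we choose the active times $t_1<t_2<\cdots$ in Section~\ref{sec:hide} recursively, with $q_{t_i}=2^i$ and $u_{t_i}=2$. Put $\Lambda_i=\prod_{j<i}2^j$, and choose $n$ and $b$ such that
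\[
\sup_A\guess([X^n]_b\mid R)\le\varepsilon\,4^{-i}/\Lambda_i .
\]
Take $t_i$ larger than $n$ and all earlier active times, with $m_{t_i}\ge2$. Take $d_{t_i}$ large enough that the components $1,\dots,d_{t_i}$ of the key can encode $[X^n]_b$ injectively, and let them do so. Given $(X,\theta)$, the density of $Y^{t_i-1}$ is at most $\Lambda_i$. The success probability of any guess based on $(R,Y^{t_i-1})$ is thus at most $\Lambda_i$ times its success probability when $Y^{t_i-1}$ is replaced by independent uniform noise. Hence, for every $A$,
\[
\guess(K_{t_i}\mid R,Y^{t_i-1})\le\Lambda_i\,\guess(K_{t_i}\mid R)\le\varepsilon\,4^{-i}.
\]
Proposition~\ref{prop:hide} now gives both \eqref{eq:blind} and $M'_n\to\infty$.

By data processing, $I(R;S)\le I(R;Y)\le\varepsilon$. That is, the distribution of $(R,S)$ has Kullback--Leibler divergence at most $\varepsilon$ from the uniform distribution $U$. The Donsker--Varadhan inequality and optional stopping give $\E_P[\ln M_\tau]\le\varepsilon+\ln\E_U[M_\tau\indicator{\tau<\infty}]\le\varepsilon$. The second bound in \eqref{eq:power} follows from Ville's inequality under $U$ and Pinsker's inequality. \hfill$\square$

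\subsection{Proof of Proposition~\ref{prop:info}}

The \emph{shape} of a $k$-block $B$ is the $G_{\ell_k}$-orbit of $X_B=(X_i)_{i\in B}$. For $k\ge1$, it amounts to the multiset of the shapes of the sub-blocks of $B$. The shape of the first $k$-block is $Z_{\ell_k}$.

Fix $L>k$. For $0\le j\le L$, put $W_j=(R_t)_{\ell_j<t\le\ell_L}$ and $D_j=I(Z_{\ell_j};W_j)$, so that $D_L=0$. By \eqref{eq:indep}, we also have $D_j=I(X^{\ell_j};W_j)$. For $j\ge1$ and $\xi=(R_t)_{\ell_{j-1}<t\le\ell_j}$, the chain rule gives
\begin{equation}\label{eq:chain}
D_{j-1}=I(Z_{\ell_{j-1}};W_j)+I(Z_{\ell_{j-1}};\xi\mid W_j).
\end{equation}

Let $B_1,\dots,B_{r_j}$ be the sub-blocks of the first $j$-block. The vectors $X_{B_i}$ are independent, so $\sum_iI(X_{B_i};W_j)\le D_j$. Exchanging $B_1$ and $B_i$ preserves the distribution of $X$ and leaves $W_j$ unchanged, so all terms of this sum are equal. The first term in \eqref{eq:chain} is therefore at most $D_j/r_j$.

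By \eqref{eq:indep}, $\xi$ is independent of $(Z_{\ell_j},W_j)$. The second term in \eqref{eq:chain} is therefore at most
\[
I(Z_{\ell_{j-1}},Z_{\ell_j};\xi\mid W_j)=I(Z_{\ell_{j-1}};\xi\mid Z_{\ell_j},W_j)\le\ln r_j ,
\]
because $Z_{\ell_{j-1}}$ is one of the $r_j$ shapes that make up $Z_{\ell_j}$. Dividing by $\ell_{j-1}$ and summing over $j$, we find
\[
\frac{D_{j-1}}{\ell_{j-1}}\le\frac{D_j}{\ell_j}+\frac{\ln r_j}{\ell_{j-1}},
\qquad\text{and hence}\qquad
D_k\le\ell_k\sum_{j>k}\frac{\ln r_j}{\ell_{j-1}} .
\]

Finally, $R^{\ell_k}$ is uniform given $W_k$, and its density given $(X^{\ell_k},W_k)$ is at most $m_1\cdots m_{\ell_k}=|G_{\ell_k}|$. By \eqref{eq:order},
\[
I(X^{\ell_k};R^{\ell_L})=D_k+I(X^{\ell_k};R^{\ell_k}\mid W_k)\le D_k+\ln|G_{\ell_k}|\le\kappa\ell_k .
\]
Letting $L\to\infty$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nested}}

(i) By Proposition~\ref{prop:info}, $I(X_1;R)<\infty$ for every conformity measure. So none is reconstructing, and case (b) holds. In Section~\ref{sec:hide}, take $\mathcal{N}=\nats$ and let $K_n$ consist of the first $d_n+1$ base-$q_n$ digits of $X_n$. The pairs $(X_n,Y_n)$ are then independent. The key $K_n$ is uniform and independent of $X^{n-1}$, and $Y^{n-1}$ is generated from $X^{n-1}$ with independent noise. For every function $W$ of $(X,\theta)$, Fano's inequality therefore gives
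\begin{equation}\label{eq:fano}
\guess(K_n\mid W,Y^{n-1})\le\guess(K_n\mid W,X^{n-1})\le\frac{I(X_n;W\mid X^{n-1})+\ln2}{(d_n+1)\ln q_n}.
\end{equation}
Take $u_n=m_n$ and $q_n\ge2n^3$, so that $\sum_nu_n/q_n<\infty$. Since $\ell_n\ge n$, Proposition~\ref{prop:info} gives $I(X_n;R\mid X^{n-1})\le\kappa\ell_n$ for every $A$. Choose $d_n$ so large that
\[
\frac{q_n(\kappa\ell_n+\ln2)}{(d_n+1)\ln q_n}\le\varepsilon2^{-n}.
\]
Proposition~\ref{prop:hide} then gives \eqref{eq:blind} and $\inf_nM'_n/|G_n|>0$.

(ii) Let $X$ be i.i.d.\ with any continuous distribution.

\paragraph{The conformity measure}
The \emph{$b$-shape} of a $k$-block $B$ is the $G_{\ell_k}$-orbit of $[X_B]_b$. For each $k$ and $b$, fix an enumeration of the possible $b$-shapes. Order shapes lexicographically by the indices of their $1$-shapes, $2$-shapes, and so on. Order $b$-shapes in the same way, stopping at $b$. Rounding is then a nondecreasing map from shapes to $b$-shapes. Almost surely, distinct $k$-blocks have distinct shapes.

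At time $n$, let $k$ be the largest integer such that $\ell_k$ divides $n$. Then $O_n$ is the observed part of the $(k+1)$-block that contains $n$, and it is a union of complete $k$-blocks. Give $i\in O_n$ the address $(\rho_k,\dots,\rho_0)$, where $\rho_j$ is the rank of the shape of the $j$-block that contains $i$ among the complete $j$-blocks in the same $(j+1)$-block. The addresses run through
\[
\{1,\dots,m_n/\ell_k\}\times\{1,\dots,r_k\}\times\dots\times\{1,\dots,r_1\}
\]
exactly once. Let $A_{n,i}$ be the lexicographic position of the address. The address attached to a value does not change when $G_n$ permutes the data, so $A_{n,i}$ is a function of $(X_i,Z_n)$. On orbits with repeated entries, use constant scores.

The rank $R_n$ reveals the address of $n$. Thus, whenever a block is completed, the ranks reveal its position among the sub-blocks of its parent that have been completed so far. Define the \emph{pattern} $\Pi(X_B)$ of a block $B$ to consist of the order of the sub-blocks, by shape, within $B$ and within every block contained in $B$. Then $R^n$ determines the pattern of each block that is complete at time $n$.

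The pattern and the $b$-shape of $B$ together determine $[X_B]_b$. Indeed, the $b$-shape gives the sorted list of the $b$-shapes of the sub-blocks. The pattern assigns them to their places, and we conclude by induction on the level.

\paragraph{Guessing the rounded shapes}
Fix $b$, and let $T_k$ be the number of possible $b$-shapes of a $k$-block. Consider a $k$-block $B$, and write $r=r_k$ and $T=T_{k-1}$. The $b$-shapes of its $r$ sub-blocks are i.i.d. Let $F$ be their distribution function and $\hat F$ their empirical distribution function. The sub-block of rank $\rho$ has $b$-shape $\hat F^{-1}(\rho/r)$, and we guess that it is $F^{-1}(\rho/r)$. This guess is wrong only if $\rho/r$ lies between $F(s)$ and $\hat F(s)$ for some $b$-shape $s$. The expected fraction of wrong guesses is thus at most
\[
\sum_s\Big(\E|\hat F(s)-F(s)|+\frac1r\Big)\le\frac{2T}{\sqrt r}.
\]
By symmetry, this also bounds the error probability for each fixed sub-block. Hence, for every $i$ in a $k$-block $B$,
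\begin{equation}\label{eq:pattern}
\guess\big([X_i]_b\mid\Pi(X_B)\big)\ge1-\frac{2T_{k-1}}{\sqrt{r_k}} .
\end{equation}

\paragraph{Counting the rounded shapes}
We claim that $\kappa=\infty$ implies
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}T_{k-1}/\sqrt{r_k}=0 .
\end{equation}
Otherwise there is $c>0$ such that $T\ge c\sqrt r$ for all large $k$. For these $k$, counting multisets gives
\[
T_k=\binom{T+r-1}{r}\le\Big(e\Big(1+\frac Tr\Big)\Big)^r\le\Big(\frac{CT}{\sqrt r}\Big)^r,
\qquad C=e(1+1/c).
\]
Taking logarithms and dividing by $\ell_k$ yields
\[
\frac{\ln T_k}{\ell_k}\le\frac{\ln T_{k-1}}{\ell_{k-1}}-\frac{\ln r_k}{2\ell_{k-1}}+\frac{\ln C}{\ell_{k-1}} .
\]
Since $\sum_k1/\ell_{k-1}\le2$ and $\kappa=\infty$, the left-hand side tends to $-\infty$. This contradicts $T_k\ge1$.

By \eqref{eq:pattern} and \eqref{eq:liminf}, $\guess([X_i]_b\mid R)=1$ for all $i$ and $b$, which proves (ii). \hfill$\square$

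\subsection{Proof of Theorem~\ref{thm:rate}}

(i) Use the coupling from the proof of Theorem~\ref{thm:nested}(i), now with $q_n=2$ and $d_n=d$ for all $n$. The pairs are i.i.d., and their density takes the values $0$ and $2$. The density of $R^n$ given $X^n$ is at most $|G_n|$, so by \eqref{eq:order},
\[
\sum_{t\le n}I(X_t;R^n\mid X^{t-1})=I(X^n;R^n)\le\ln|G_n|\le\kappa n .
\]
Apply Proposition~\ref{prop:hide}(i) and \eqref{eq:fano} with $W=R^n$. Together with \eqref{eq:opt}, they give
\[
\E[\ln M_n]\le I(R^n;Y^n)\le\frac{2(\kappa+\ln2)}{(d+1)\ln2}\,n ,
\]
which is at most $\varepsilon n$ for large $d$.

For $M''$, we bet on pairs of observations, as in \citet{podkopaev}. Whenever $t$ is the second index of a $1$-block, multiply the capital by
\[
1+\indicator{Y_t\in E_{K_t}}-\indicator{Y_{t-1}\in E_{K_t}} .
\]
Under $\mathcal{H}_0$, exchanging $Y_{t-1}$ and $Y_t$ preserves the joint distribution and all earlier factors, and it exchanges the two indicators. So $M''$ is a test martingale in the filtration generated by its factors. Under the coupling, the factors are i.i.d.\ and equal to $1$ or $2$ with equal probability. The law of large numbers gives the stated limit.

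(ii) By \eqref{eq:opt}, we must show that $I(R^n;S^n)/n\to I(X_1;Y_1)$. The upper bound follows from data processing. For the lower bound, fix $b$ and $\eta\in(0,1/2)$. By \eqref{eq:liminf}, we can choose $k$ with $2T_{k-1}/\sqrt{r_k}\le\eta$. Write $H$ for entropy and $h_2$ for binary entropy. For a $k$-block $B$, \eqref{eq:pattern} and Fano's inequality, applied to each coordinate of each stream, give
\begin{align*}
I\big(\Pi(X_B);\Pi(Y_B)\big)
&\ge I\big([X_B]_b;[Y_B]_b\big)-H\big([X_B]_b\mid\Pi(X_B)\big)-H\big([Y_B]_b\mid\Pi(Y_B)\big)\\
&\ge\ell_k\Big(I\big([X_1]_b;[Y_1]_b\big)-2h_2(\eta)-2\eta b\ln2\Big).
\end{align*}
The ranks $R^n$ and $S^n$ determine the patterns of their respective streams on $\lfloor n/\ell_k\rfloor$ independent blocks. Hence
\[
\liminf_{n\to\infty}\frac{I(R^n;S^n)}n\ge I\big([X_1]_b;[Y_1]_b\big)-2h_2(\eta)-2\eta b\ln2 .
\]
Letting $\eta\to0$ and then $b\to\infty$ completes the proof. \hfill$\square$

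\end{document}
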